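# THE ERROR OF UNDISCOUNTED VALUE ITERATION WITH FINITELY MANY STATES AND COMPACT ACTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Let $v_n$ be the optimal $n$-period reward and $g$ the maximal gain of a discrete-time multichain decision process with $N$ states, compact action spaces and continuous data. Put $D_n=\max_{t\le n}\|v_t-tg\|$. Suppose each action leaves the state unchanged with probability at least $1/2$, as the usual data transformation ensures. We prove that the error $\|v_n-v_{n-1}-g\|$ is $O(N^3D_n/n)$, and that the sum of the first $n$ errors lies between $D_n$ and $O(N^4\log(2N)D_n)$. The constants are absolute, and the functional equations need not be solvable. Without aperiodicity, similar bounds hold for lagged differences, with constants that depend on the model. We deduce the order of growth of $v_n-ng$ in terms of approximate solutions of the functional equations, and a necessary and sufficient condition for it to stay bounded. If optimal subchains of equal gain have a state in common, the condition reduces to a series test.*

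Keywords: Markovian decision processes; value iteration; rate of convergence.

## 1. INTRODUCTION

Value iteration for an undiscounted Markovian decision process is the recursion

$$v_0=0,\qquad v_{n+1}=Tv_n,\qquad (Tx)(i)=\max_{k\in K(i)}\,[q_i^k+P_i^kx],\quad 1\le i\le N. \tag{1.1}$$

Here $q_i^k$ is the reward and $P_i^k=(P_{ij}^k)_j$ the row of transition probabilities for action $k$ in state $i$. All holding times equal one. Throughout we assume:

$$K(i)\text{ is a non-empty compact metric space, and } q_i^k,\ P_i^k \text{ are continuous in } k. \tag{1.2}$$

A starting vector $v_0\ne0$ is handled by adding $P_i^kv_0-v_0(i)$ to $q_i^k$.

It is known that $v_n/n$ converges [15], and that the limit $g$ is the supremum of the gain vectors of the stationary policies [9, 10]. The associated functional equations are

$$g(i)=\max_{k\in K(i)}P_i^kg, \tag{1.3}$$

$$v(i)=\max_{k\in L(i)}\,[q_i^k-g(i)+P_i^kv], \tag{1.4}$$

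where $L(i)$ is the set of maximizers in (1.3). Dividing (1.1) by $n$ shows that the maximal gain satisfies (1.3).

With finite action spaces, $v_n-ng$ is bounded [7] and asymptotically periodic [19], and the convergence is geometric with constants that depend on the model [20]. With compact action spaces, $v_n-ng$ can be unbounded [4] and (1.4) can be unsolvable. Schweitzer [18] proved that a solution exists exactly when some policy has maximal gain and the biases of such policies are bounded above.

The equations are of interest because of the approximations $v_n\approx ng+v$ and $v_n-v_{n-1}\approx g$. Our goal is to determine how good these approximations are. There are two obstacles.

The first is that solvability does not justify the approximation $v_n\approx ng+v$.

EXAMPLE 1: State 2 is absorbing with reward 0. In state 1, action $k\in[0,1/2]$ earns $1+k$ and leads to state 2 with probability $k^2$. Then $g=(1,0)$ and $L(1)=\{0\}$, so every $v$ solves (1.4). But $v_{n+1}(1)=v_n(1)+1+1/(4v_n(1))$ for $n\ge1$, and hence
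$$v_n(1)=n+\tfrac14\log n+O(1).$$

The second is that the iterates can circulate, so that their differences are much larger than their drift suggests. With $\|\cdot\|$ the maximum norm, write
$$D_n=\max_{t\le n}\|v_t-tg\|.$$

EXAMPLE 2: Place $N\ge4$ states on a circle. The only action advances one step with probability $1/2$ and otherwise stays. Take $q=(P-I)h$ with $h(j)=\cos(2\pi j/N)$. Then $g=0$ and $D_n\le2$, while $v_n-v_{n-1}$ is a sinusoid of amplitude $\cos^{n-1}(\pi/N)\sin(\pi/N)$. At $n=N^2$ its norm is of order $n^{-1/2}=N/n$.

Our main result, theorem 1, shows that circulation never costs more than a power of $N$. It assumes the aperiodicity condition

$$P_{ii}^k\ge\tau\quad\text{for all } i,k,\qquad\text{where } 0<\tau<1. \tag{1.5}$$

Any model satisfies (1.5) with $\tau=1/2$ after $T$ is replaced by $(I+T)/2$, which halves the gain of every policy [17]. Under (1.5), the $n$-th error is at most a constant times $D_n/n$, and the sum of the first $n$ errors is comparable to $D_n$. The constants depend only on $N$ and $\tau$.

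Theorem 2 removes (1.5), at the price of a lag and of constants that depend on the model. Theorems 3 and 4 then describe the growth of $D_n$ and decide when it is bounded. Solvability of (1.4) means that a certain residual tends to zero. Boundedness of $v_n-ng$ requires this residual to be *summable*. Summability is also sufficient if optimal subchains of equal gain have a common state, but not in general.

We close this section by relating these results to earlier work. Suppose that $T(h+tg)=h+(t+1)g$ for some $h$ and all $t\ge0$, as always happens with finite action spaces. Then $D_n\le2\|h\|$. For the iteration (1.1) under (1.5), the best error bound known to us that is free of mixing constants has order $\|h\|/\sqrt n$ [11]. It comes from the theory of averaged nonexpansive maps [3, 8], where the exponent $1/2$ is sharp if the dimension is unrestricted [6]. The order $1/n$ has been reached by changing the algorithm [11, 22]. Theorem 1 gives the order $N^3\|h\|/n$, and summable errors, for the classical algorithm. To our knowledge this is new even for finite unichain models.

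For compact action spaces, convergence theorems that assume a solution of the functional equations appear in [2, 13, 21]. Power bounds on $D_n$ hold when $T$ is semialgebraic [5]. We use neither assumption.

Several tools are borrowed. The first case in the proof of lemma 3 is a form of the random-walk device of [3, 8]. Counting maximizing coordinates is familiar from bounds on the periods of nonexpansive maps [12]. The determinant argument in theorem 1 comes from the analysis of linear bandits [1]. The bound on the sum of the errors is analogous to the length bound for steepest descent curves in [14].

## 2. NOTATION AND PRELIMINARIES

For $x\in\mathbb R^N$, $\max x$ and $\min x$ are the extreme components, and $|x|=\sum_i|x(i)|$. Inequalities, and the addition of a scalar to a vector, are componentwise. The scalar product is $\langle x;y\rangle$.

By (1.3), $c_i^k\equiv g(i)-P_i^kg\ge0$. For real $t\ge0$ define $T_tx=T(x+tg)-(t+1)g$ and $R_tx=T_tx-x$, so that

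$$(T_tx)(i)=\max_{k\in K(i)}\,[q_i^k-g(i)-tc_i^k+P_i^kx]. \tag{2.1}$$

Each $T_t$ is monotone and commutes with the addition of scalars. Hence $\max(T_tx-T_ty)\le\max(x-y)$. The components of $T_tx$ are convex in $x$ and *non-increasing in $t$*. By (1.2), as $t\to\infty$, $T_t$ converges to the operator on the right of (1.4), uniformly on bounded sets.

Put
$$u_t=v_t-tg,\qquad e_t=u_{t+1}-u_t=v_{t+1}-v_t-g.$$
Then $u_{t+1}=T_tu_t$, $e_t=R_tu_t$ and $u_t=o(t)$. Let $q_l,c_l,P_l$ be the data of a policy attaining the maxima in $T_lu_l$. This policy is also available at any other time $l'$, so

$$u_{l'+1}-u_{l+1}\ge P_l(u_{l'}-u_l)-(l'-l)c_l. \tag{2.2}$$

In particular, for $a\ge0$,

$$u_{t+a+1}-u_{t+1}\le P_{t+a}(u_{t+a}-u_t). \tag{2.3}$$

We shall also use a consequence of the identity $|s|=2s^+-s$. For finitely many vectors $x_t$ with $\max x_t\ge0$,

$$\sum_t|x_t|\le2N\sum_t\max x_t+N\Big\|\sum_tx_t\Big\|. \tag{2.4}$$

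LEMMA 1: *Let $a\ge1$ be an integer.*

*(a) $\max(u_{t+a}-u_t)$ is non-negative and non-increasing in $t$.*

*(b) If $1\le s\le t$, then $\min(u_{t+a}-u_t)\ge\min(u_{s+a}-u_s)-3aD_t/s$.*

*(c) $D_{2n}\le81D_n$ for $n\ge2$.*

*Proof:* Monotonicity in (a) follows from (2.3). A negative value would then contradict $u_t=o(t)$.

For (b), put $\Pi=P_{t-1}\cdots P_s$ and $\Gamma=\sum_{l=s}^{t-1}P_{t-1}\cdots P_{l+1}c_l$. Iterating (2.2) gives, for every integer $b\ge-s$,
$$u_{t+b}-u_t\ge\Pi(u_{s+b}-u_s)-b\,\Gamma.$$
The choice $b=-s$ yields $s\Gamma\le3D_t$. The choice $b=a$ then yields (b).

For (c), let $s=\lfloor n/2\rfloor$ and $1\le a\le n-s$, so that $a\le2s$. By (a), $u_{n+a}\le u_n+\max u_a\le2D_n$. By (b), $u_{n+a}\ge-9D_n$. Hence $D_{\lceil3n/2\rceil}\le9D_n$. Apply this twice. □

A *subchain* is a closed irreducible set of states of a non-randomized stationary policy, together with the actions used on it. Since $P_i^kg\le g(i)$, the vector $g$ is constant on a subchain. The gain of the subchain is at most this constant, and we call the subchain *optimal* if equality holds.

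Let $\delta_i$ be the $i$-th unit vector. Let $Z$ be the convex hull of the points $(\delta_i,\,P_i^k,\,q_i^k-g(i))$. It is compact.

LEMMA 2: *If $(\nu,\nu,a)\in Z$ and $a\ge0$, then $\nu$ is a mixture of equilibrium distributions of optimal subchains.*

*Proof:* The point is given by weights on finitely many pairs $(i,k)$, and the support of $\nu$ is closed under these actions. Choose one of them in each state of the support, and take a subchain of the resulting chain. Subtract the largest multiple of its equilibrium distribution that leaves the weights non-negative. At least one pair disappears, and the remaining weights are still invariant.

By repetition, the point is a mixture of points belonging to subchains. Each of these has last coordinate at most 0, with equality only if the subchain is optimal. □

## 3. MAIN RESULT

THEOREM 1: *Assume (1.2) and (1.5), and put $\kappa=12N^2/(\tau(1-\tau))$. Then for every $n\ge1$,*

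$$\|v_n-v_{n-1}-g\|\le5N\kappa\,\frac{D_n}{n}, \tag{3.1}$$

$$D_n\le\sum_{t=1}^n\|v_t-v_{t-1}-g\|\le1010\,\kappa N^2\log_2(2N)\,D_n. \tag{3.2}$$

The proof rests on a lemma about arbitrary sequences of vectors.

LEMMA 3: *Let $x_0,\dots,x_n$ and $y_0,\dots,y_{n-1}$ in $\mathbb R^N$, where $n\ge1$, satisfy*

$$x_{t+1}=\tau x_t+(1-\tau)y_t,\qquad\max(y_b-y_a)\le\max(x_b-x_a)\quad\text{for } a\le b. \tag{3.3}$$

*Suppose that $\max(x_b-x_0)\le r+b\gamma$ for $0\le b\le n$, where $r\ge0$ and $\gamma\in\mathbb R$. Then*
$$\max(x_n-x_{n-1})\le\gamma+\kappa r/n.$$

*Proof:* Subtracting $t\gamma$ from $x_t$ and $(t+1/(1-\tau))\gamma$ from $y_t$ preserves (3.3), so we may take $\gamma=0$. By scaling we may take $r=1$; the case $r=0$ follows by letting $r\downarrow0$.

For integers $a,h\ge0$ with $a+h\le n$, put
$$m(a,h)=\max(x_{a+h}-x_a).$$
By (3.3), $m(a,h)$ is non-increasing in $a$. Hence $m\le1$. Also $m(a,0)=0$.

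Let $\sigma=\tau(1-\tau)$. We first show that, whenever $h\ge1$ and $a\ge2h$, there are integers $L,s$ with

$$1\le L\le2h,\qquad1\le s\le h,\qquad s^2\ge\frac{Lh}{4N^2}, \tag{3.4}$$

$$m(a,h)\le(1-2\sigma)\,m(a-L,h)+\sigma\,m(a-L,h+s)+\sigma\,m(a-L,h-s). \tag{3.5}$$

*Case $h<N$.* Take $L=2$ and $s=1$. With $b=a+h$, two steps of the recursion give
$$x_b-x_a=\sigma(y_{b-1}-y_{a-2})+\sigma(y_{b-2}-y_{a-1})+(1-\tau)^2(y_{b-1}-y_{a-1})+\tau^2(x_{b-2}-x_{a-2}).$$
In each difference the first index is at least the second. So (3.3) and monotonicity in $a$ give (3.5).

*Case $h\ge N$.* Take $L=h$, and let $\ell=\lfloor h/N\rfloor\ge h/(2N)$. Consider the $N+1$ maxima $m(a-j\ell,h)$, $0\le j\le N$. Two of them are attained at the same coordinate $i$. Let their starting times be $p$ and $p+s$. Then $p\ge a-h$ and $\ell\le s\le h$, so (3.4) holds. Exchanging the endpoints of the two time intervals gives
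$$\begin{aligned}2m(a,h)&\le m(p,h)+m(p+s,h)\\&=(x_{p+s+h}-x_p)(i)+(x_{p+h}-x_{p+s})(i)\\&\le m(a-h,h+s)+m(a-h,h-s).\end{aligned}$$
Combining this with $m(a,h)\le m(a-h,h)$ gives (3.5).

Now put $A=\kappa/2=6N^2/\sigma\ge24$. We prove by induction on $a\ge1$ that

$$m(a,h)\le\Psi(a,h)\equiv\frac{2Ah}{a+Ah}. \tag{3.6}$$

This is clear if $h=0$ or $Ah\ge a$. Otherwise take $L,s$ as above, and put $a'=a-L$ and $B=a'+Ah$. Then $a'>a/2$, so $B<3a'$. Since $\Psi(a',h\pm s)=2-2a'/(B\pm As)$,
$$\Psi(a',h+s)+\Psi(a',h-s)-2\Psi(a',h)\le-\frac{4a'A^2s^2}{B^3}\le-\frac{4A^2s^2}{3B^2}.$$
By (3.4), (3.5) and the induction hypothesis,
$$m(a,h)\le\Psi(a',h)-\frac{2ALh}{B^2}\le\Psi(a',h)-\frac{2ALh}{B(B+L)}=\Psi(a,h).$$
This proves (3.6). For $n\ge2$ it gives $m(n-1,1)\le2A/n=\kappa/n$. The case $n=1$ is trivial. □

*Proof of theorem 1:* By (1.5), the operator $S_t=(T_t-\tau I)/(1-\tau)$ is monotone and commutes with the addition of scalars. It is also non-increasing in $t$. So for $a\le b$,
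$$\max(S_bu_b-S_au_a)\le\max(S_au_b-S_au_a)\le\max(u_b-u_a).$$
Thus (3.3) holds on every segment of the sequence $u_t$, with $y_t=S_tu_t$. Put $M_t=\max e_t$. By lemma 1(a), $M_t$ is non-negative and non-increasing.

*Step 1: proof of (3.1).* The case $n=1$ is trivial. Let $n\ge2$ and $\lfloor n/2\rfloor\le s<n$. Lemma 3, with $\gamma=0$ and $r=D_n$, gives
$$M_s\le\frac{\kappa D_n}{s+1}\le\frac{2\kappa D_n}{n}.$$
There are at least $n/2$ such $s$. By (2.4), one of them has $|e_s|\le(4N\kappa+4N)D_n/n$. For this $s$, lemma 1(a), (b) give
$$\|e_{n-1}\|\le\|e_s\|+\frac{3D_n}{s}\le(4N\kappa+4N+9)\frac{D_n}{n}.$$
Since $\kappa\ge48$, (3.1) follows.

*Step 2: linear functionals of small variation.* Fix $t\ge0$ and $x\in\mathbb R^N$, and put $\gamma=\max R_tx$. Since $T_{t+b}\le T_t$, induction gives $u_{t+b}\le x+\|u_t-x\|+b\gamma$ for all $b\ge0$. Apply lemma 3 to $u_t,\dots,u_{2t+1}$, with $r=2\|x-u_t\|$. We obtain
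$$M_{2t}\le\max R_tx+\frac{2\kappa}{t+1}\|x-u_t\|\qquad\text{for every } x.$$

The right side is the maximum of $N$ finite convex functions of $x$. If such a maximum is everywhere at least a given number, then so is some convex combination of the functions ([16], theorem 21.1). Hence there is a probability vector $\mu_t$ with

$$\langle\mu_t;R_tx\rangle\ge M_{2t}-\frac{2\kappa}{t+1}\|x-u_t\|\qquad\text{for every } x. \tag{3.7}$$

Let $s\le t<n$. Take $x=u_s$ in (3.7), and use $e_s=R_su_s\ge R_tu_s$. This gives

$$\langle\mu_t;e_t\rangle\ge M_{2t},\qquad\langle\mu_t;e_s\rangle\ge-\frac{4\kappa D_n}{t+1}. \tag{3.8}$$

Moreover $\sum_{s\le t}\langle\mu_t;e_s\rangle=\langle\mu_t;u_{t+1}\rangle\le D_n$. Therefore

$$\sum_{s=0}^t|\langle\mu_t;e_s\rangle|\le(1+8\kappa)D_n\le9\kappa D_n. \tag{3.9}$$

*Step 3: a few of the $\mu_t$ suffice.* Put $\varepsilon=1/(8N)$ and start with the matrix $G=\varepsilon^2I$. Examine $t=n-1,\dots,0$ in this order. If $\langle\mu_t;G^{-1}\mu_t\rangle>1$, *select* $t$ and add $\mu_t\mu_t^{\top}$ to $G$. If $t$ is not selected, the Cauchy–Schwarz inequality gives $\langle\mu_t;e_t\rangle\le\langle e_t;Ge_t\rangle^{1/2}$ for the current $G$. In either case,

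$$\langle\mu_t;e_t\rangle\le\varepsilon|e_t|+\sum_{t'\ge t,\ t'\text{ selected}}|\langle\mu_{t'};e_t\rangle|. \tag{3.10}$$

Let $J$ be the number of selected times. Each selection at least doubles $\det G$, and the final trace of $G/\varepsilon^2$ is at most $N+64N^2J$. Hence $2^J\le(1+64NJ)^N$. With $z=J/N$, and using $1+z\le2^{1+z/2}$, we get
$$2^z\le1+64N^2z\le128N^2\,2^{z/2}.$$
Thus $J\le14N\log_2(2N)$.

*Step 4: proof of (3.2).* Let $\Lambda=\sum_{t<n}|e_t|$. Sum (3.10) over $t$, and use (3.8) and (3.9):
$$\sum_{t<n}M_t\le2\sum_{t<n}M_{2t}\le2\varepsilon\Lambda+18\kappa JD_n.$$
By (2.4), $\Lambda\le\Lambda/2+(36\kappa NJ+N)D_n$. Together with the bound on $J$, this gives the right inequality in (3.2). The left one is the triangle inequality. □

REMARKS ON THEOREM 1:

1. By (3.2), the average of the first $n$ errors has the exact order $D_n/n$ in every model satisfying (1.5). Example 2 shows that the constant in (3.1) must grow at least linearly in $N$. We do not know the best power of $N$.

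2. Suppose that all components of $g$ are equal. Multiplying $q_t+P_tv_t-v_t=g+e_t$ by the Cesàro limit of the powers of $P_t$ shows that the policy found at step $t$ has gain at least $g-\|e_t\|$. So (3.2) also bounds the sum of the gain deficits of the first $n$ policies produced.

3. Lemma 3 does not use convexity. Let $S:\mathbb R^N\to\mathbb R^N$ be any map that is nonexpansive in the maximum norm, and let $x_{t+1}=\tau x_t+(1-\tau)Sx_t$. Applying the lemma to $(x_t,-x_t)\in\mathbb R^{2N}$ gives
$$\|x_n-x_{n-1}\|\le\frac{4\kappa}{n}\max_{t\le n}\|x_t-x_0\|.$$
This covers averaged value iteration for zero-sum stochastic games whose gain does not depend on the state. No such bound holds for the Euclidean norm, as a plane rotation through the angle $n^{-1/2}$ shows.

## 4. THE PERIODIC CASE

Let $d$ be the least common multiple of $1,\dots,N$.

THEOREM 2: *Assume only (1.2). There is a constant $C$, depending on the model, such that for all $n\ge1$,*

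$$\sum_{t=0}^n\|v_{t+d}-v_t-dg\|\le C(1+D_n),\qquad\|v_{n+d}-v_n-dg\|\le C\,\frac{1+D_n}{n}. \tag{4.1}$$

*Proof:* In this proof $C$ denotes various constants that depend only on the model. Put $\Delta_t=u_{t+d}-u_t$ and $M_t=\max\Delta_t$. Let $F$ be the set of states that lie in an optimal subchain, and put $b_t=\sum_{i\in F}|\Delta_t(i)|$. Since $\|v_{t+1}-v_t\|\le\|v_1\|$, we have $D_{n+d}\le D_n+C$.

Consider first one optimal subchain, with rewards $q$, matrix $P$ and equilibrium distribution $\pi>0$. Restrict all vectors to it. Choose $w$ with $w=q-g+Pw$, and put $z_t=u_t-w$. By (2.1), $z_{t+1}=Pz_t+\xi_t$ with $\xi_t\ge0$, and
$$\sum_{t<n+d}\langle\pi;\xi_t\rangle=\langle\pi;u_{n+d}\rangle\le D_{n+d}.$$
Furthermore,
$$\Delta_t=P^t(P^d-I)z_0+\sum_{s<t}P^{t-1-s}(P^d-I)\xi_s+\sum_{s=t}^{t+d-1}P^{t+d-1-s}\xi_s.$$
The period of $P$ divides $d$, so $P^t(P^d-I)\to0$ geometrically. Finitely many optimal subchains cover $F$. Hence

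$$\sum_{t\le n}b_t\le C(1+D_n). \tag{4.2}$$

To treat the other states, fix $t\ge1$. Let $\nu_t=\delta_i$, where $\Delta_t(i)=M_t$, and define $\nu_s=\nu_{s+1}P_{s+d}$ for $s<t$. By (2.3), $M_t\le\langle\nu_s;\Delta_s\rangle$ for all $s\le t$. By (2.1),
$$\langle\nu_s;q_{s+d-1}-g\rangle\ge\langle\nu_s;u_{s+d}\rangle-\langle\nu_{s-1};u_{s+d-1}\rangle.$$

Average the points $(\nu_s,\nu_{s-1},\langle\nu_s;q_{s+d-1}-g\rangle)\in Z$ over $t/2<s\le t$. The result $(\nu,\nu',a)$ satisfies $|\nu-\nu'|\le4/t$ and $a\ge-4D_{t+d}/t$. Both bounds tend to 0. By lemma 2 and the compactness of $Z$, there is a $t_0\ge1$ such that $\nu$ has mass at most $1/4$ outside $F$ whenever $t\ge t_0$. For such $t$, lemma 1(a) gives
$$M_t\le\frac2t\sum_{t/2<s\le t}b_s+\frac14M_{\lfloor t/2\rfloor}.$$
Summing over $t$,
$$\sum_{t\le n}M_t\le t_0M_0+2\sum_{s\le n}b_s+\frac12\sum_{t\le n}M_t.$$

The first bound in (4.1) now follows from (4.2), (2.4) and $\|\sum_{t\le n}\Delta_t\|\le2dD_{n+d}$. It provides an $s$ with $n/2\le s\le n$ and $\|\Delta_s\|\le C(1+D_n)/n$. By lemma 1(a), (b), $\|\Delta_n\|\le\|\Delta_s\|+3dD_n/s$, which gives the second bound. □

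## 5. GROWTH AND BOUNDEDNESS OF THE RELATIVE VALUES

It remains to find the size of $D_n$. The equation $R_tx=0$ is (1.4) with the constraint $k\in L(i)$ replaced by the penalty $tc_i^k$. Let
$$\rho(r,t)=\min_{\|x\|\le r}\|R_tx\|$$
be its least residual on the ball of radius $r$. Define

$$W_n=\inf_{x_0,\dots,x_n}\Big[\|x_0\|+\sum_{t<n}\big(\|R_tx_t\|+\|x_{t+1}-x_t\|\big)\Big], \tag{5.1}$$

$$I_n=\inf_{r\ge0}\Big[r+\sum_{t<n}\rho(r,t)\Big]. \tag{5.2}$$

In $I_n$ the equations for different $t$ are treated separately. This simpler quantity is adequate under the following condition:

$$\text{for each gain value, the optimal subchains with that gain have a state in common.} \tag{5.3}$$

THEOREM 3: *Assume only (1.2), and let $n\ge1$.*

*1. With an absolute constant $C_0$,*
$$D_n/2\le W_n\le C_0N^4\log_2(2N)\,D_n,\qquad I_n\le2W_n.$$

*2. If (5.3) holds, or if all components of $g$ are equal, then $D_n\le C(1+I_n)$ with $C$ depending only on the model. Thus $1+D_n$ and $1+I_n$ have the same order.*

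*Proof:* 1. For any $x_0,\dots,x_n$,
$$\|u_{t+1}-x_{t+1}\|\le\|u_t-x_t\|+\|R_tx_t\|+\|x_{t+1}-x_t\|.$$
So the bracket in (5.1) bounds both $\|u_t-x_t\|$ and $\|x_t\|$. This gives $D_n\le2W_n$ and $I_n\le2W_n$.

Taking $x_0=x_1=0$ shows that $W_1\le D_1$. Now let $n\ge2$ and $D=D_{2n}$. Put $\tilde T=(I+T)/2$ and $\tilde u_l=\tilde T^l0-lg/2$. Then
$$\tilde u_{l+1}=\tfrac12(\tilde u_l+T_{l/2}\tilde u_l).$$
We claim that $\|\tilde u_l\|\le4D$ for $l\le2n$.

By convexity and induction, $\tilde T^l0\le\sum_j\binom lj2^{-l}v_j$. Hence $\tilde u_l\le D$.

For the lower bound, put $\delta=2D/n$ and take the componentwise maximum
$$x=\max_{n\le s\le2n}\,[u_s+(s-n)\delta].$$
Then $D\le x\le3D$, so the term $s=n$ can be omitted. Since $T_nu_s\ge u_{s+1}$ for $s\ge n$, it follows that $T_nx\ge x-\delta$. Since $T_{l/2}\ge T_n$ for $l\le2n$, induction gives
$$\tilde u_l\ge x-3D-l\delta/2\ge-4D.$$
This proves the claim.

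The operator $\tilde T$ belongs to a model that satisfies (1.5) with $\tau=1/2$, and by the claim its gain is $g/2$. Take $x_t=\tilde u_{2t}$ in (5.1). Then $R_tx_t=2(\tilde u_{2t+1}-\tilde u_{2t})$, so
$$W_n\le3\sum_{l<2n}\|\tilde u_{l+1}-\tilde u_l\|.$$
Now apply (3.2) to $\tilde T$, and then the claim and lemma 1(c).

2. If the components of $g$ are equal, then $R_t$ does not depend on $t$. A constant sequence in (5.1) gives $W_n\le I_n$.

Assume (5.3). Choose a non-empty set $E$ of states with distinct gains that meets every optimal subchain. We first find $w\in\mathbb R^N$ and $\eta>0$ with

$$(R_0w)(i)\le-\eta\qquad\text{for } i\notin E. \tag{5.4}$$

By lemma 2, the compact convex hull of the points $(P_i^k-\delta_i,\ q_i^k-g(i))$, $i\notin E$, misses the ray $\{0\}\times[0,\infty)$. So some linear functional $(w,\beta)$ with $\beta\ge0$ is negative on this hull. By compactness we may increase $\beta$ slightly, and then scale it to 1. This gives (5.4).

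Fix $r\ge0$ and $n\ge2$. For $t<n$, let $x_t$ attain $\gamma_t\equiv\rho(r,t)$. Put $B=1+r+\sum_{t<n}\gamma_t$ and $r'=r+\|w\|$. It suffices to show that $D_n\le CB$.

*Normalization on $E$.* For $\|x\|\le r'$, let $\ell_x$ be the Lagrange polynomial with $\ell_x(g(i))=x(i)$ for $i\in E$. On $[\min g,\max g]$, it and its first two derivatives are bounded by $C_1r'$, where $C_1$ depends only on $g$ and $E$. Put $\varphi(s)=-C_1r'\exp(\max g-s)$. Then $\psi=\varphi-\ell_x$ is concave and non-decreasing on that interval. Hence
$$\sum_jP_{ij}^k\psi(g(j))\le\psi(P_i^kg)\le\psi(g(i)).$$
Define $\hat x(i)=x(i)+\psi(g(i))$. Then $R_t\hat x\le R_tx$ for all $t$, and $\|\hat x\|\le CB$. On $E$ we have $\hat x(i)=\varphi(g(i))$, *independently of $x$*.

*Upper bound.* Put $z_t=(\eta\hat x_t+\gamma_t\hat w)/(\eta+\gamma_t)$. By convexity and (5.4), $R_tz_t\le0$ outside $E$ and $R_tz_t\le C\gamma_t$ on $E$.

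Let $y_t=\min_{s\le t}z_s$ componentwise, and $y_n=y_{n-1}$. For $s\le t<n$ we have $T_ty_t\le T_sz_s$. Hence $T_ty_t\le y_t$ outside $E$. All the $z_s$ agree on $E$, so $T_ty_t\le y_t+C\gamma_t$ there. Therefore
$$\max(u_{t+1}-y_{t+1})\le\max(u_t-y_t)+C\gamma_t+\|y_t-y_{t+1}\|.$$
The sequence $y_t$ is monotone and bounded by $CB$, so its total variation is at most $2NCB$. After enlarging $C$, we get $u_t\le CB$ for $t\le n$.

*Lower bound.* Some $t$ with $\lfloor n/2\rfloor\le t<n$ has $\gamma_t\le2B/n$. For $s\le t$ we have $T_sx_t\ge x_t-\gamma_t$. Hence
$$u_s\ge-2r-s\gamma_t\ge-4B\qquad\text{for } s\le\lfloor n/2\rfloor+1.$$
Thus $D_{\lfloor n/2\rfloor+1}\le CB$, and lemma 1(c) completes the proof. □

THEOREM 4: *Assume only (1.2), and consider the following conditions:*

$$v_n-ng\text{ is bounded}; \tag{5.5}$$

$$v_n-ng\text{ converges along each residue class modulo } d; \tag{5.6}$$

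$$\textstyle\sum_{t\ge0}(\|R_tx_t\|+\|x_{t+1}-x_t\|)<\infty\text{ for some sequence } x_t; \tag{5.7}$$

$$\textstyle\sum_{t\ge0}\rho(r,t)<\infty\text{ for some } r; \tag{5.8}$$

$$\rho(r,t)\to0\text{ as } t\to\infty,\text{ for some } r. \tag{5.9}$$

*1. Conditions (5.5), (5.6) and (5.7) are equivalent. They imply (5.8), which implies (5.9).*

*2. Condition (5.9) is equivalent to the solvability of (1.4).*

*3. Under (5.3), or if all components of $g$ are equal, (5.8) is equivalent to (5.5).*

*4. Under (1.5), condition (5.5) implies that $v_n-ng$ converges to a solution of (1.4).*

*Proof:* By theorem 2, (5.5) implies (5.6), and the converse is trivial. If (5.5) holds, the sequence $x_t=\tilde u_{2t}$ from the proof of theorem 3 satisfies (5.7). Conversely, (5.7) bounds $W_n$, hence $D_n$. Condition (5.8) is equivalent to the boundedness of $I_n$. So theorem 3 gives the rest of assertion 1, and assertion 3.

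Assertion 2 follows from the convergence of $T_t$ noted after (2.1). Under (1.5) and (5.5), the sequence $u_t$ converges by (3.2). Letting $t\to\infty$ in $u_{t+1}=T_tu_t$ gives assertion 4. □

REMARKS ON THEOREMS 3 AND 4:

1. In example 1, $\rho(r,t)=1/(4t+8r)$ for $t\ge1$. Thus (5.9) holds and (5.8) fails. The logarithm in $v_n$ is the partial sum of this series.

2. Condition (5.3) holds after $b(i)$ is added to all rewards in state $i$, for Lebesgue-almost every $b\in\mathbb R^N$. To see this, let $\gamma_X(b)$ be the supremum of the gains of the subchains with state set $X$, for each $X$ that carries a subchain. These functions are convex. At almost every $b$ they are all differentiable, and any two with equal values have equal gradients. An optimal subchain on $X$ attains $\gamma_X(b)$, so its equilibrium distribution is $\nabla\gamma_X(b)$. Hence optimal subchains of equal gain have the same states.

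3. Without (5.3), condition (5.8) does not imply (5.5), even under (1.5), as the next example shows.

EXAMPLE 3: Let $p_j=4^{-j^2}$ for $j\ge1$. State 3 is absorbing with reward 0. Take $K(1)=\{0\}\cup\{p_j:j\text{ odd}\}$ and $K(2)=\{0\}\cup\{p_j:j\text{ even}\}$. In state $i\in\{1,2\}$, action $p$ earns $1+2p$. It leads to $i'=3-i$ with probability $p$, to state 3 with probability $p^2$, and otherwise stays. Then $g=(1,1,0)$ and
$$(R_tx)(i)=\max_{p\in K(i)}p\,\big[2+x(i')-x(i)-p\,(t+x(i)-x(3))\big].$$

For $4/p_{j-1}\le t<4/p_j$, take $x=2\delta_i$, where $p_j\in K(i)$. This gives $\rho(2,t)\le4p_{j+1}$. Since $\sum_jp_{j+1}/p_j<\infty$, condition (5.8) holds.

Suppose that $u_t$ were bounded. Its first two components are non-decreasing, so they converge. Let $i\in\{1,2\}$ have the smaller limit. For large $j$ with $p_j\in K(i)$, we get $e_t(i)\ge p_j/2$ whenever $1/(2p_j)\le t<1/p_j$. Each such $j$ raises $u_t(i)$ by at least $1/4$, which is a contradiction.

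## 6. SUMMARY

For $N$ states, compact action spaces and continuous data, the errors of value iteration are governed by the single quantity $D_n$. Under the aperiodicity condition (1.5), the $n$-th error is $O(D_n/n)$ and the accumulated error has exact order $D_n$. For fixed $\tau$ the constants are polynomial in $N$, whatever the chain structure and whether or not the functional equations can be solved. In the periodic case, corresponding upper bounds hold for lagged differences, with constants that depend on the model.

These bounds identify the order of $D_n$ with the cost (5.1) of a sequence of approximate solutions. They also complete the picture given in [18]. The two conditions found there say that the residual $\rho(r,t)$ tends to zero for some $r$. Under (5.3), the relative values $v_n-ng$ stay bounded, and are then asymptotically periodic, exactly when this residual is summable for some $r$. In general, the approximate solutions must also have finite total variation.
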